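\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Risk}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Eev}{\E_{\mathrm{eval}}}

\title{From Local Gains to Final Outputs Without Eigenvalues:\\
A Short Proof of the Expert-Sharing Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharing an expert between steps of a computation can lower local error and still raise the error of the final output. Wang, Gong, Wang, Wu and Lim determined when sharing helps locally. For full orthogonal pooling with isotropic noise, they showed by a spectral argument that every local gain survives exactly when propagation is a positively scaled isometry on the directions that pooling removes. We give a simpler proof. The final risk change is a multiple of the local change plus a quadratic form whose mean under the fitting noise is zero. Such a form either vanishes or is positive somewhere, and a positive value produces a reversal. No eigenvalue or basis is needed. The same lines cover partial pooling and generalized least-squares pooling under any nonsingular covariance. We also give short, self-contained proofs of their exact risk formulas and of their certificate for routed programs, the latter with half the failure probability.
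\end{abstract}

\section{Introduction}\label{sec:intro}

A mixture-of-experts model may use one fitted function at several places, called \emph{roles}, in a multi-step computation. This saves variance and introduces bias. Later steps may amplify the bias more than the saving, so the better model at the level of single steps can be the worse model at the output.

\citet{wang2026} ask when sharing reduces local error and when the reduction reaches the output. Their answer has two parts: an exact local threshold (their Theorem~1), and an exact formula for final risk together with a characterization of the linear maps that preserve every local gain (their Section~5.1, proved in Appendices~N.1 and~N.4). We take this answer as their main theorem. They do not single out one numbered statement, so we also prove the other two theorems of their main text, on merging and on routed programs (their Theorems~2 and~4).

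The risk formulas come from expanding squares. The characterization needs a further argument. The existing one writes both variance savings as traces, restricts the propagation form to the removed subspace, compares its largest eigenvalue with its average eigenvalue, and places a target on a top eigenvector. Isotropy of the noise is what links the variance saving to that average. This suggests a question:
\begin{quotation}
\emph{Can we decide whether all local gains survive without evaluating the variance savings or diagonalizing the propagation map?}
\end{quotation}
We can. Subtracting a suitable multiple of the local risk change from the final one cancels both savings, whatever their values. The remainder has mean zero by construction, and only its sign matters.

\paragraph{Contributions}
\begin{enumerate}
\item \textbf{A mean-zero proof of the characterization.}
Theorem~\ref{thm:inherit} replaces the spectral argument by the parallelogram law. It includes partial pooling and anisotropic noise, both of which \citet[Appendix~N.4]{wang2026} place outside the scope of their result. This is the principal simplification.
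\item \textbf{One formula for the local theorems.}
Separate fitting, full sharing, partial pooling and partitions are all read from a single identity (Theorem~\ref{thm:local}). The algebra is classical, and the saving here is only that it is done once.
\item \textbf{The routed certificate without uniform deviations.}
A standard one-sided comparison with the best expert replaces two two-sided uniform bounds and their conversion into excess risk. The same certificate then holds with probability $1-\delta/2$ in place of $1-\delta$ (Theorem~\ref{thm:cert}).
\end{enumerate}

\section{Related Work}\label{sec:related}
The works below are cited for credit. None of their results is assumed in our proofs.

\paragraph{Sharing and shrinkage.}
The models and the original statements are due to \citet{wang2026}. Their Appendices~H.2 and~M.2 already treat pooling as a projection, and our Proposition~\ref{prop:square} is essentially the expansion in their Appendix~N.1. For scalar means, the optimal pooling strength appears in another parametrization in \citet{feldman2011}. The cost of a merge is the criterion of \citet{ward1963}. \citet[Proposition~4.1]{bonander2026} find a similar conflict between local and downstream risk in causal panel models.

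\paragraph{Restricted estimators and quadratic forms.}
Comparing restricted and unrestricted least squares under different quadratic losses is an old problem \citep{wallace1972,bock1973}. The usual tool is a bound by extreme eigenvalues; see \citet{nkurunziza2017} for a recent example. Our decorrelation condition is the familiar property of efficient estimators used by \citet{hausman1978}. The observation that a quadratic form bounded by its own average must equal that average on the support is standard in optimal design \citep{kiefer1960}. We apply it to the law of the fitting noise. We know of no earlier proof of the characterization other than the spectral one.

\paragraph{Finite-class learning.}
Bounding the chance that a fixed poor hypothesis beats the best one on the sample is a known way to analyze empirical risk minimization; see \citet[Section~2]{mehta2014}. Lemma~\ref{lem:erm} is a weighted version, and the exponential-moment inequality in its proof is that of \citet{hoeffding1963}. The error recursion for routed programs is the one used by \citet{wang2026}.

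\section{Pooling Rules and Propagated Risk}\label{sec:setup}
We describe local and final error in one notation, so that one calculation serves both.

\paragraph{Estimates and pooling.}
The target is $\theta\in\R^N$ and its separate estimate is $Y=\theta+\zeta$. The noise $\zeta$ has mean zero and a finite covariance $\Sigma$ that does not depend on $\theta$. Fix a deterministic $N\times N$ pooling matrix $P$ and put $Q=I-P$. Pooling at strength $\lambda\in[0,1]$ returns $Y-\lambda QY$, which is $Y$ at $\lambda=0$ and $PY$ at $\lambda=1$.

\paragraph{Local and final risk.}
For a deterministic matrix $G$ with $N$ columns, define
\[
R_G(\lambda)=\E\|G(Y-\lambda QY-\theta)\|^2,\qquad
\Delta_G(\theta)=R_G(\lambda)-R_G(0),\qquad
C_G=\E\|GQ\zeta\|^2 .
\]
Taking $G=I$ gives the total local risk. Taking $G$ to be the propagation map gives the final risk. Pooling is a strict gain when $\Delta_G(\theta)<0$.

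\begin{proposition}[Exact propagated risk]\label{prop:square}
For all $P$, $\Sigma$ and $G$,
\begin{equation}\label{eq:quadratic}
\begin{gathered}
R_G(\lambda)=R_G(0)-2\alpha\lambda+\beta\lambda^2,\\
\alpha=\tr(G^\top GQ\Sigma),\qquad
\beta=\|GQ\theta\|^2+\tr(G^\top GQ\Sigma Q^\top).
\end{gathered}
\end{equation}
Full pooling is a strict gain exactly when $2\alpha>\beta$. If $\beta>0$, the best strength is $\alpha/\beta$ clipped to $[0,1]$. If $\beta=0$, the risk does not depend on $\lambda$. If moreover
\begin{equation}\label{eq:decor}
P\Sigma Q^\top=0,
\end{equation}
then
\begin{equation}\label{eq:master}
\Delta_G(\theta)=\lambda^2\|GQ\theta\|^2-\lambda(2-\lambda)\,C_G .
\end{equation}
\end{proposition}

Condition \eqref{eq:decor} says that the retained noise $P\zeta$ is uncorrelated with the removed noise $Q\zeta$. It holds when $P$ is an orthogonal projection and $\Sigma=qI$. For any positive definite $\Sigma$, it holds for the generalized least-squares projection $P=U(U^\top\Sigma^{-1}U)^{-1}U^\top\Sigma^{-1}$, where $U$ has independent columns, because then $P\Sigma P^\top=P\Sigma$. Inverse-variance averaging of uncorrelated estimates is an example.

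\section{The Local Frontier from One Identity}\label{sec:local}
The local theorems are the case $G=I$ of \eqref{eq:master}.

There are $M\ge1$ roles. Role $a$ has an operator $A_a\in\R^{p\times d}$, a fixed design $X_a\in\R^{n\times d}$ with $X_a^\top X_a=nI_d$, and responses $Y_a=X_aA_a^\top+\mathcal E_a$. The rows of all the $\mathcal E_a$ are independent, with mean zero and covariance $\sigma^2I_p$. The least-squares estimate is $\widehat A_a=Y_a^\top X_a/n$.

Fix a partition $\Pi$ of the roles into $K$ nonempty groups. Let $\bar A_g$ and $\widehat A_g$ be the averages of the $A_a$ and the $\widehat A_a$ over group $g$. A role $a\in g$ uses $\widetilde A_a=(1-\lambda)\widehat A_a+\lambda\widehat A_g$. For an independent input $x$ with $\E xx^\top=I_d$, put
\[
\Risk(\Pi,\lambda)=\frac1M\sum_a\E\|(\widetilde A_a-A_a)x\|^2,\qquad
S_\Pi=\sum_{g\in\Pi}\sum_{a\in g}\|A_a-\bar A_g\|_F^2,\qquad
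V=\frac{pd\sigma^2}{n}.
\]

\begin{theorem}[Sharing, partial pooling, and merging]\label{thm:local}
In this model,
\begin{equation}\label{eq:local}
M\,\Risk(\Pi,\lambda)=MV+\lambda^2S_\Pi-\lambda(2-\lambda)(M-K)V .
\end{equation}
\begin{enumerate}
\item[(a)] For $K=1$, write $B=S_\Pi/M$ and $C=V(1-1/M)$. The risk is
\[
\Risk_\lambda=V-2C\lambda+(B+C)\lambda^2 .
\]
Thus $\Risk_0=V$, $\Risk_1=B+V/M$, and full sharing is a strict gain exactly when $B<C$. If $B+C>0$, the unique best strength is $\lambda^\star=C/(B+C)$, with risk $V-C^2/(B+C)$. It beats $\lambda=0$ when $C>0$ and beats $\lambda=1$ when $B>0$. If $B=C=0$, all strengths have risk $V$.
\item[(b)] For $\lambda=1$, the risk is $(S_\Pi+KV)/M$. Merging two groups $g,g'$ changes it by
\[
\frac1M\left[\frac{|g||g'|}{|g|+|g'|}\|\bar A_g-\bar A_{g'}\|_F^2-V\right],
\]
so the merge helps exactly when the bracket is negative.
\end{enumerate}
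\end{theorem}

Parts (a) and (b) are Theorems~1 and~2 of \citet{wang2026}, including the endpoint and degenerate cases in their Appendix~D.1.

\section{From Local Gains to Final Gains}\label{sec:final}
We first decide when a linear map preserves every local gain. We then bound the final error of a routed program that need not be linear.

\subsection{A mean-zero form decides inheritance}

\begin{theorem}[Inheritance or reversal]\label{thm:inherit}
Suppose that $\Sigma$ is positive definite, $Q\ne0$, and \eqref{eq:decor} holds. Fix $G$ and $\lambda\in(0,1]$. The following are equivalent.
\begin{enumerate}
\item[(i)] Every $\theta$ with $\Delta_I(\theta)<0$ has $\Delta_G(\theta)<0$.
\item[(ii)] There is $c>0$ such that $\|GQx\|^2=c\|Qx\|^2$ for all $x\in\R^N$.
\end{enumerate}
If the equation in (ii) holds for no $c\ge0$, then some target has a strict reversal, $\Delta_I(\theta)<0<\Delta_G(\theta)$.
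\end{theorem}

For an orthogonal projection $P$, condition (ii) reads $QG^\top GQ=cQ$. Taking also $\Sigma=qI$ with $q>0$ and $\lambda=1$ gives the characterization of \citet[Appendix~N.4]{wang2026}.

The proof takes $c=C_G/C_I$ and $h(x)=\|GQx\|^2-c\|Qx\|^2$. Then $\Delta_G=c\Delta_I+\lambda^2h$ and $\E h(\zeta)=0$. So either $h$ vanishes and the two risk changes are proportional, or $h$ is positive on some ray and a reversal occurs just before the local break-even point on that ray.

\paragraph{The three-role reversal.}
The example of \citet{wang2026} has uniform full pooling, $\Sigma=I_3$, $G=(1,-2,1)$ and $\theta=(\frac12,-1,\frac12)^\top$. Here $Q\theta=\theta$ and $GQ=G$, so \eqref{eq:master} gives $\Delta_I=\frac32-2$ and $\Delta_G=9-6$. Average local risk falls from $1$ to $5/6$, and final risk rises from $6$ to $9$.

\paragraph{Neither noise hypothesis can be dropped.}
Let $\lambda=1$, and let $\xi_1,\xi_2,\xi_3$ be independent with mean zero and variance one. If $P=\operatorname{diag}(1,0,0)$, $\zeta=(\xi_1+\xi_2,\xi_2,\xi_3)^\top$ and $G=(1,1,0)$, then \eqref{eq:decor} fails, $\Delta_I=\theta_2^2+\theta_3^2-2$ and $\Delta_G=\theta_2^2-3$. If $P=0$, $\zeta=(\xi_1,0)^\top$ and $G=(1,0)$, then $\Sigma$ is singular, $\Delta_I=\theta_1^2+\theta_2^2-1$ and $\Delta_G=\theta_1^2-1$. In both examples (i) holds and (ii) does not.

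\subsection{Certificates for routed programs}\label{sec:routed}
We now use the routed model of \citet[Section~5.2]{wang2026}. As there, all maps are measurable and the stated expectations exist.

\paragraph{Roles and executions.}
Finitely many roles are partitioned into groups $\cJ_e$, each with a finite nonempty expert class $\cF_e$. Role $a$ has a probe law $\nu_a$, a loss $\ell_a(f;z)\in[0,1]$, and risk $R_a(f)=\E_{Z\sim\nu_a}\ell_a(f;Z)$. These objects do not depend on the fitting data. Model $m\in\{\mathrm{reuse},\mathrm{sep}\}$ assigns a fitted expert $\widehat f_a^m$ to role $a$.

The reference and fitted executions run for $H\ge1$ steps in a common metric space:
\[
S_{j+1}=T_{j,\Gamma_j}(S_j),\qquad
\widehat S_{j+1}^m=\widehat T^m_{j,\widehat\Gamma_j^m}(\widehat S_j^m),\qquad
\widehat S_0^m=S_0 .
\]
The intended plan $\Gamma_j$ and the router's plan $\widehat\Gamma_j^m$ may be random. Every $T_{j,\gamma}$ is $L_j$-Lipschitz on the compared states, with $L_j$ deterministic. Put $\Lambda_j=\prod_{k=j+1}^{H-1}L_k$ for $-1\le j\le H-1$.

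Let $\widetilde S_{j+1}^m$ be the state that model $m$ would reach from $\widehat S_j^m$ under its own implementation of $\Gamma_j$. The implementation error and the routing error are
\[
u_j^m=\dist\bigl(\widetilde S_{j+1}^m,T_{j,\Gamma_j}(\widehat S_j^m)\bigr),\qquad
r_j^m=\dist\bigl(\widehat S_{j+1}^m,\widetilde S_{j+1}^m\bigr).
\]
Write $\Eev$ for expectation over a fresh execution given the fitted models, and $\rho_j^m=\Eev r_j^m$.

\begin{assumption}[Role domination; Assumption~3 of \citealp{wang2026}]\label{ass:dom}
There are deterministic weights $\omega_{j,a}\ge0$, common to both models, and residuals $\tau_j^m\ge0$ with
\[
\Eev u_j^m\le\tau_j^m+\sum_a\omega_{j,a}R_a(\widehat f_a^m),\qquad 0\le j<H .
\]
\end{assumption}

\paragraph{Fitting.}
Put $w_a=\sum_{j=0}^{H-1}\Lambda_j\omega_{j,a}$. Discard the roles with $w_a=0$ and any group left empty. Set $W_e=\sum_{a\in\cJ_e}w_a$ and $\pi_a=w_a/W_e$ for $a\in\cJ_e$. Role $a$ has $n_a\ge1$ observations $Z_{a,i}\sim\nu_a$, with empirical risk $\widehat R_a$, and the observations of each group are mutually independent. The reuse model gives all roles of $\cJ_e$ one minimizer of $\sum_{a\in\cJ_e}\pi_a\widehat R_a$ over $\cF_e$. The separate model gives each role a minimizer of its own $\widehat R_a$ over $\cF_e$.

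Choose $\delta\in(0,1)$ and $\delta_e>0$ with $\sum_e\delta_e\le\delta$. With sums over $a\in\cJ_e$, let $N_e=(\sum_a\pi_a^2/n_a)^{-1}$ and define
\begin{align*}
R^*_{\mathrm{reuse},e}&=\min_{f\in\cF_e}\sum_a\pi_aR_a(f),&
\epsilon_{\mathrm{reuse},e}&=\sqrt{\frac{\log(4|\cF_e|/\delta_e)}{2N_e}},\\
R^*_{\mathrm{sep},e}&=\sum_a\pi_a\min_{f\in\cF_e}R_a(f),&
\epsilon_{\mathrm{sep},e}&=\sum_a\pi_a\sqrt{\frac{\log(4|\cJ_e||\cF_e|/\delta_e)}{2n_a}} .
\end{align*}

\begin{theorem}[Routed certificate]\label{thm:cert}
Under Assumption~\ref{ass:dom}, with probability at least $1-\delta/2$ over the fitting data, both models satisfy, for every $L_{\mathcal U}$-Lipschitz utility $\mathcal U$,
\[
\Eev\bigl|\mathcal U(\widehat S_H^m)-\mathcal U(S_H)\bigr|
\le L_{\mathcal U}\Bigl[\sum_{j=0}^{H-1}\Lambda_j(\tau_j^m+\rho_j^m)
+\sum_eW_e\bigl(R^*_{m,e}+2\epsilon_{m,e}\bigr)\Bigr].
\]
\end{theorem}

The reuse bias of \citet{wang2026} is $R^*_{\mathrm{reuse},e}-R^*_{\mathrm{sep},e}$, so the bracket is exactly the quantity $U_m$ in their Theorem~4. As they note, comparing the two brackets does not compare the true errors.

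\section{Conclusion}
When pooling separates the noise into uncorrelated parts, the final risk change differs from a multiple of the local change by a mean-zero quadratic form. For nonsingular noise, this fact decides whether all local gains survive. It removes the spectral step from the proof, and with it the restrictions to isotropic noise and full pooling. The local formulas are instances of the same risk identity, and the routed certificate needs only one tail estimate and a telescoping sum.

\subsection*{AI Use Statement}
This paper was written by an AI system. The proofs have not been formally verified.

\subsection*{Reproducibility Statement}
There are no experiments. Appendices~\ref{app:exact}--\ref{app:cert} contain all proofs.

\appendix
\section*{Guide to the Appendices}
For the characterization, read Appendix~\ref{app:square} and then Appendix~\ref{app:inherit}. Appendix~\ref{app:local} gives the local theorems. Appendix~\ref{app:cert} is independent of the others.

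\section{Exact Risk Identities}\label{app:exact}
\paragraph{Overview.}
We expand one square and specialize it to group averaging.

\subsection{Proof of Proposition~\ref{prop:square}}\label{app:square}
The propagated error is $G\zeta-\lambda GQY$. Since $\E\zeta=0$, its mean square is \eqref{eq:quadratic}, with
\[
\alpha=\E\langle G\zeta,GQY\rangle=\E\langle G\zeta,GQ\zeta\rangle,\qquad
\beta=\E\|GQY\|^2=\|GQ\theta\|^2+C_G .
\]
These equal the stated traces because $\E\zeta\zeta^\top=\Sigma$. If $\beta=0$, then $GQY=0$ almost surely, so $\alpha=0$. The claims about $\lambda$ follow by evaluating and minimizing the quadratic. Under \eqref{eq:decor}, the vectors $GP\zeta$ and $GQ\zeta$ are uncorrelated. Writing $G\zeta=GP\zeta+GQ\zeta$ then gives $\alpha=C_G$, which is \eqref{eq:master}. \qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}
Stack the entries of the $A_a$ into $\theta$ and those of the $\widehat A_a$ into $Y$. We have $\widehat A_a-A_a=\mathcal E_a^\top X_a/n$ and $X_a^\top X_a=nI_d$, so $\Sigma=(\sigma^2/n)I$. Averaging within groups is an orthogonal projection $P$ of rank $Kpd$. Hence \eqref{eq:decor} holds, and
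\[
R_I(0)=MV,\qquad C_I=(M-K)V,\qquad \|Q\theta\|^2=S_\Pi .
\]
Since $\E xx^\top=I_d$, we have $M\Risk(\Pi,\lambda)=R_I(\lambda)$. So \eqref{eq:master} gives \eqref{eq:local}.

For (a), put $K=1$. When $B+C>0$, the claims about the optimum are read from
\[
\Risk_\lambda=V-\frac{C^2}{B+C}+(B+C)(\lambda-\lambda^\star)^2 .
\]
For (b), put $\lambda=1$. A merge lowers $K$ by one. Since $S_\Pi=\|\theta\|^2-\sum_g|g|\|\bar A_g\|_F^2$, merging groups with sizes $s,t$ and means $y,z$ raises $S_\Pi$ by
\[
s\|y\|_F^2+t\|z\|_F^2-\frac{\|sy+tz\|_F^2}{s+t}=\frac{st}{s+t}\|y-z\|_F^2 ,
\]
which gives the stated change. \qed

\section{Inheritance by a Mean-Zero Form}\label{app:inherit}
\paragraph{Overview.}
We cancel the variance terms in \eqref{eq:master} and examine the sign of what remains.

\begin{proof}[Proof of Theorem~\ref{thm:inherit}]
Since $\Sigma$ is positive definite and $Q\ne0$, we have $C_I>0$ and so $\Delta_I(0)<0$. Put
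\[
c=C_G/C_I,\qquad h(x)=\|GQx\|^2-c\|Qx\|^2 .
\]
The choice of $c$ and \eqref{eq:master} give
\[
\E h(\zeta)=0,\qquad \Delta_G=c\,\Delta_I+\lambda^2h .
\]
Substituting $x=\zeta$ and taking expectations shows that no constant other than this $c$ can satisfy the equation in (ii).

Suppose $h(x)>0$ for some $x$. Then $Qx\ne0$, so $\Delta_I(sx)$ increases from a negative value at $s=0$ to zero at some $s_0>0$. At that point $\Delta_G(s_0x)=\lambda^2s_0^2h(x)>0$. Taking $s$ just below $s_0$ gives a strict reversal. Both (i) and (ii) fail.

Otherwise $h\le0$ everywhere, so $h(\zeta)=0$ almost surely. The zeros of $h$ form a subspace, because $h\le0$, $h(sx)=s^2h(x)$, and
\[
h(x+y)+h(x-y)=2h(x)+2h(y).
\]
A random vector with positive definite covariance cannot lie almost surely in a proper subspace. Hence $h\equiv0$ and $\Delta_G=c\Delta_I$. Since $\Delta_I(0)<0$, each of (i) and (ii) holds exactly when $c>0$.
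\end{proof}

\section{The Routed Certificate}\label{app:cert}
\paragraph{Overview.}
One lemma controls every fitted expert in both models. A telescoping sum carries these bounds to the output.

\subsection{One comparison with the best expert}

\begin{lemma}[Weighted empirical minimization]\label{lem:erm}
Fix a group $e$ and deterministic weights $v_a\ge0$ on $\cJ_e$ with sum one. Put $R=\sum_av_aR_a$ and $N_v=(\sum_av_a^2/n_a)^{-1}$, and let $\widehat f$ minimize $\sum_av_a\widehat R_a$ over $\cF_e$. For $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
R(\widehat f)\le\min_{\cF_e}R+2\sqrt{\frac{\log(|\cF_e|/\eta)}{2N_v}} .
\]
\end{lemma}

\begin{proof}
For a random variable $D\in[-1,1]$, let $\psi(s)=\log\E e^{-sD}$. Then $\psi(0)=0$ and $\psi'(0)=-\E D$. Also $\psi''(s)$ is the variance of $D$ under the law reweighted by $e^{-sD}$, so it is at most one. Thus $\psi(s)\le-s\E D+s^2/2$.

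Fix a minimizer $f^*$ of $R$ and an expert $f$ with $\mu=R(f)-R(f^*)>0$. The event $\widehat f=f$ requires
\[
X:=\sum_{a,i}\frac{v_a}{n_a}\bigl[\ell_a(f;Z_{a,i})-\ell_a(f^*;Z_{a,i})\bigr]\le0 .
\]
The bracketed variables are independent and lie in $[-1,1]$, and $\E X=\mu$. Taking $t=N_v\mu$ gives
\[
\Prb(\widehat f=f)\le\E e^{-tX}\le e^{-t\mu+t^2/(2N_v)}=e^{-N_v\mu^2/2}.
\]
This is at most $\eta/|\cF_e|$ for each $f$ that violates the claimed bound. Sum over those $f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}
In each group, apply Lemma~\ref{lem:erm} with $v=\pi$ and $\eta=\delta_e/4$. Apply it also with $v$ concentrated on each single role and $\eta=\delta_e/(4|\cJ_e|)$. The failure probabilities total at most $\delta/2$. Outside these failures, since $w_a=W_e\pi_a$, both models satisfy
\begin{equation}\label{eq:fit}
\sum_aw_aR_a(\widehat f_a^m)\le\sum_eW_e\bigl(R^*_{m,e}+2\epsilon_{m,e}\bigr).
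\end{equation}

Let $d_j=\dist(\widehat S_j^m,S_j)$. The triangle inequality through $\widetilde S_{j+1}^m$ and $T_{j,\Gamma_j}(\widehat S_j^m)$ gives $d_{j+1}\le r_j^m+u_j^m+L_jd_j$. Multiplying by $\Lambda_j$,
\[
\Lambda_jd_{j+1}-\Lambda_{j-1}d_j\le\Lambda_j(u_j^m+r_j^m).
\]
Sum over $0\le j<H$, using $d_0=0$ and $\Lambda_{H-1}=1$. Taking $\Eev$ and applying Assumption~\ref{ass:dom} yields
\[
\Eev d_H\le\sum_{j=0}^{H-1}\Lambda_j(\tau_j^m+\rho_j^m)+\sum_aw_aR_a(\widehat f_a^m).
\]
Now insert \eqref{eq:fit} and use $|\mathcal U(\widehat S_H^m)-\mathcal U(S_H)|\le L_{\mathcal U}d_H$. \qed

\end{document}
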